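# Optimal Approximation of Sign-regularized Multi-task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-regularized multi-task learning (SRML) lets related tasks share the polarity of their feature weights while leaving the magnitudes free. Its objective is treated as nonconvex, and existing guarantees stop at convergence to a Nash point. We ask how close such a point is to the global optimum, and how close any efficient algorithm can get. For $T$ tasks with ridge weight $\lambda$ and slack weight $c$, both answers depend only on $\kappa=(c/\lambda)\cos\frac{\pi}{T+1}$. The objective is convex when $\kappa\le1$. When $\kappa>1$, every Nash point is within a factor $\kappa^2$ of the optimum, and this is tight. For classification, the best polynomial-time factor is exactly $(1+\kappa)/2$ unless P = NP, and it is attained by training with a smaller $c$. Regression is strictly easier: a semidefinite method attains a smaller factor $\alpha(\kappa)$, given by a variational formula, and improving on it is NP-hard.

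## 1 Introduction

Related prediction tasks often agree on the direction in which a feature acts but not on its strength. A symptom may raise the risk of a disease in every hospital, by a different amount in each. Torres et al. [1] proposed SRML for this situation. It charges neighbouring tasks for each feature on which their weights have opposite signs, in proportion to the product of the two magnitudes. The model is trained by an alternating direction method of multipliers (ADMM). Its analysis builds on multi-convex optimization [2, 3] and ends at a *Nash point*, where no single task can improve the objective.

Other work on structured penalties does not say how good such a point is. The cooperative lasso [4] encourages common signs through a convex norm, so the issue does not arise there. Product penalties can be made convex by adding a large enough quadratic [5], but this leaves the nonconvex regime open. Stationary points of nonconvex estimators are accurate under restricted strong convexity [6], which is an assumption on the data. Convex envelopes give additive bounds that grow with the number of coupling constraints [7]. Hardness is known for concave sparsity penalties [8] and, conditionally, for sparse least squares in terms of the condition number [9]. To our knowledge, neither an approximation guarantee nor a hardness result is known for SRML.

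Three questions are therefore open. **1) When is the objective really nonconvex?** The sign penalty is never convex by itself, but it comes with a ridge term. **2) How much can a Nash point lose?** Each task may be optimal given its neighbours while the joint choice of signs is poor. **3) How much must every efficient algorithm lose?** Each task has its own convex loss, so any hardness has to come from the interaction of signs. This paper answers all three:

- **The convexity threshold.** The objective is convex for all data exactly when $\kappa\le1$. In particular, $c\le\lambda$ suffices for any number of tasks.
- **The exact quality of Nash points.** For $\kappa>1$ their worst-case ratio is $\kappa^2$, even among strict local minima.
- **An optimal algorithm for classification.** A convex program achieves $(1+\kappa)/2$, and every smaller factor is NP-hard for the logistic loss.
- **An optimal algorithm for regression.** For the squared loss the threshold is $\alpha(\kappa)$, and $1<\alpha(\kappa)<(1+\kappa)/2$ for every $\kappa>1$.

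The first three results extend to every connected task graph, and the fourth to every connected bipartite one.

Several techniques are borrowed. The bound on Nash points is in the spirit of smoothness arguments for the price of anarchy [10]. The reductions use the method of [11, 12], which encodes Smooth Label Cover as a subspace and applies a central limit theorem. The classification reduction is related to the hardness of norm maximization over polytopes [13]. The idea of matching an optimal rounding scheme to a dictatorship test is due to Raghavendra [14].

## 2 Sign-regularized Multi-task Learning (SRML)

Let $G=([T],E)$ be a connected graph on $T\ge2$ tasks, and let task $t$ have weights $w_t\in\mathbb R^d$. Write $a_+=\max(a,0)$. After the slack variables are eliminated, the SRML objective with parameters $\lambda,c>0$ is

$$
F(w)=\sum_{t}\mathcal L_t(w_t)+\lambda\sum_t\|w_t\|_2^2+c\sum_{\{s,t\}\in E}\sum_{j=1}^d(-w_{s,j}w_{t,j})_+ . \tag{1}
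$$

The model of [1] takes $G$ to be the chain $1,2,\dots,T$. We write $\mathcal L(w)=\sum_t\mathcal L_t(w_t)$ and $F^*=\min F$.

**Assumption 1.** Each $\mathcal L_t:\mathbb R^d\to[0,\infty)$ is convex.

An $\ell_1$ penalty may be included in $\mathcal L_t$. *Regression* means $\mathcal L_t(w_t)=\|X_tw_t-Y_t\|_2^2$. *Classification* means $\mathcal L_t(w_t)=\sum_i\log(1+e^{-Y_{ti}\langle X_{ti},w_t\rangle})$ with labels $\pm1$. Dividing the losses by a common sample size only rescales $\lambda$ and $c$.

**Definition 1 (Nash point).** A point $w$ is a Nash point if each $w_t$ minimizes $F$ when the other tasks are held fixed.

These are exactly the fixed points of the ADMM in [1]. Indeed, at a fixed point the two copies of $w$ agree. The subproblems for task $t$ then say that its dual variable is a partial subgradient of the sign penalty, and that its negative is a subgradient of $\mathcal L_t+\lambda\|\cdot\|_2^2$.

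**Definition 2 (Coupling ratio).** For $S\subseteq[T]$, let $A_S$ be the adjacency matrix of the edges with exactly one endpoint in $S$. Define

$$
\sigma=\max_S\|A_S\|_{\rm op},\qquad \kappa=\frac{c\,\sigma}{2\lambda}.
$$

If $G$ is bipartite, $\sigma$ is its spectral radius. For the chain, $\sigma=2\cos\frac{\pi}{T+1}$.

## 3 Optimization Method

We give two methods for $\kappa>1$. The first applies to every convex loss.

**Algorithm 1 (Critical slack).** Let $F_1$ be the objective (1) with $c$ replaced by $2\lambda/\sigma$. Return a minimizer of $F_1$.

The second is for regression on a bipartite graph. It computes a mean and a covariance for the weights, and then samples from a Gaussian whose covariance is rescaled on the two sides of the graph. The best rescaling is determined by a problem about two tasks and one feature. For $x,y\in\mathbb R$ and $2\times2$ matrices $M,\Sigma\succeq0$, put

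$$
r(x,y)=x^2+y^2+2\kappa(-xy)_+,\qquad \bar r(M)=\operatorname{tr}M+2\kappa(-M_{12})_+,
$$

and let $\Gamma(\mu,\Sigma)$ be the mean of $r$ under $\mathcal N(\mu,\Sigma)$.

**Definition 3 (Rounding constant).** Let $\mathcal D$ be the compact set of pairs $(\mu,\Sigma)$ with $\mu\in\mathbb R^2$, $\Sigma\succeq0$ and $\bar r(\mu\mu^\top+\Sigma)=1$. Define

$$
\alpha(\kappa)=\inf_\nu\ \max_{(\mu,\Sigma)\in\mathcal D}\ \mathbb E_{\Theta\sim\nu}\,\Gamma(\mu,\Theta\circ\Sigma). \tag{2}
$$

Here $\circ$ is the entrywise product, and $\nu$ ranges over finitely supported distributions on $2\times2$ positive semidefinite matrices.

**Algorithm 2 (Gaussian rounding).** Fix a distribution $\nu$ within $\epsilon$ of the infimum in (2). Let $\iota(t)\in\{1,2\}$ be the side of task $t$.

1. Over $\mu\in\mathbb R^{Td}$ and $M\succeq\mu\mu^\top$, with $d\times d$ blocks $M_{st}$, minimize
$$
\sum_t\Big[\operatorname{tr}(X_t^\top X_tM_{tt})-2Y_t^\top X_t\mu_t+\|Y_t\|^2\Big]+\lambda\operatorname{tr}M+c\sum_{\{s,t\}\in E}\sum_j\big(-(M_{st})_{jj}\big)_+ . \tag{3}
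$$
2. Set $C=M-\mu\mu^\top$, draw $\Theta\sim\nu$, and set $\tilde C_{st}=\Theta_{\iota(s)\iota(t)}C_{st}$.
3. Return $w\sim\mathcal N(\mu,\tilde C)$.

The matrix $\tilde C$ is positive semidefinite by the Schur product theorem.

## 4 Theoretical Analysis

This section states the results. All proofs are in the supplementary materials.

### 4.1 Convexity Analysis

**Theorem 1 (Convexity threshold).** The objective $F$ is convex for all losses satisfying Assumption 1 if and only if $\kappa\le1$. For $\kappa>1$, the output of Algorithm 1 satisfies $F(w)\le\frac{1+\kappa}2F^*$.

For two tasks and $\kappa=1$, the regularizer $r$ of each feature is the square of the cooperative-lasso norm [4].

### 4.2 Nash Point Analysis

**Theorem 2 (Quality of Nash points).** Every Nash point satisfies
$$F(w)\le\max(1,\kappa^2)\,F^*.$$
For every $G$, $\kappa>1$ and $\epsilon>0$, some regression instance with two features and at most one sample per task has a strict local minimum with $F(w)\ge(\kappa^2-\epsilon)F^*$.

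Local minima are Nash points, because $F$ is convex in each $w_t$. The theorem also shows that every fixed point of the ADMM run with $c=2\lambda/\sigma$ is a valid output of Algorithm 1.

### 4.3 Approximation Thresholds

Fix $G$ and rational $\lambda,c$ with $\kappa>1$. The input consists of rational data, and $\epsilon>0$ is any constant.

**Theorem 3 (Threshold for classification).** For classification, $F^*$ can be approximated within $\frac{1+\kappa}2+\epsilon$ in polynomial time. Approximating it within $\frac{1+\kappa}2-\epsilon$ is NP-hard. For the strict model, which requires $w_{s,j}w_{t,j}\ge0$ on every edge, every constant factor is NP-hard.

**Theorem 4 (Threshold for regression).** For regression, approximating $F^*$ within $\alpha(\kappa)-\epsilon$ is NP-hard. If $G$ is bipartite, Algorithm 2 satisfies $\mathbb E F(w)\le(\alpha(\kappa)+\epsilon)F^*$.

**Theorem 5 (Separation of the thresholds).** For every $\kappa>1$,

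$$
1<\alpha(\kappa)<\frac{1+\kappa}2,\qquad\text{and}\qquad \frac12+\frac27\kappa\ \le\ \alpha(\kappa)\ \le\ 1+\frac{\sqrt5}{6}\kappa .
$$

These theorems have three consequences: 1) convexity and arbitrarily accurate polynomial-time optimization end at the same value of $c$, unless P = NP; 2) in the worst case, a Nash point for the critical $c$ solves the original problem better than a Nash point for the original $c$; 3) the choice of loss changes the threshold. At $\kappa=100$, the ratio is $10{,}000$ for Nash points, $50.5$ for classification, and between $29$ and $39$ for regression.

### 4.4 Time Complexity Analysis

Algorithm 1 is a convex program in $Td$ variables. Algorithm 2 solves a semidefinite program of order $Td+1$, and $\nu$ depends only on $\kappa$ and $\epsilon$. The ridge term bounds both search regions, so the ellipsoid method reaches additive error $2^{-\mathrm{poly}}$ in polynomial time.

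This accuracy is enough. If $F(0)=0$, then $w=0$ is optimal. Otherwise the loss is at least $F(0)/2$ on a ball of radius $2^{-\mathrm{poly}}$ around zero, and the ridge term is at least $2^{-\mathrm{poly}}$ outside it. Hence $F^*\ge2^{-\mathrm{poly}}$, and numerical errors can be absorbed into $\epsilon$.

## 5 Conclusions

For the chain model of [1] with ridge regularization, we determined the convexity threshold, the worst-case ratio of Nash points, and the optimal approximation factors for both of its losses. These are worst-case statements about the training objective. We do not have a closed form for $\alpha(\kappa)$. For regression on non-bipartite graphs, we only place the threshold between $\alpha(\kappa)$ and $(1+\kappa)/2$.

---

# Supplementary Materials

## A Theoretical Analysis

For $z\in\mathbb R^T$, define

$$
P(z)=\frac2\sigma\sum_{\{s,t\}\in E}(-z_sz_t)_+,\qquad R_\kappa(z)=\|z\|^2+\kappa P(z).
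$$

Write $R_\kappa(w)=\sum_jR_\kappa(w_{1,j},\dots,w_{T,j})$. Then $F=\mathcal L+\lambda R_\kappa$ and $F_1=\mathcal L+\lambda R_1$. The function $R_\kappa$ is homogeneous of degree two, and it does not increase when a coordinate is shrunk towards zero.

### A.1 Theorem 1 Proof

We first give two lemmas, which are also used later.

**Lemma 1.** We have $R_\kappa(z)=\max_S z^\top(I-\kappa A_S/\sigma)z$. For $\kappa\ge1$, we have $R_1\le R_\kappa\le\frac{1+\kappa}2R_1$.

*Proof.* The quantity $-z^\top A_Sz$ is twice the sum of $-z_sz_t$ over the cut edges, so it is at most $\sigma P(z)$. Equality holds for $S=\{t:z_t>0\}$. This proves the formula and shows $0\le P(z)\le\|z\|^2$, from which the inequalities follow. ∎

Choose $S$ attaining $\sigma$. If $G$ is bipartite, choose one of its sides. Take the Perron vector of a component of the cut graph with spectral radius $\sigma$. This component is bipartite, so the two parts of the vector have equal norm. We obtain nonnegative unit vectors $p,q$ with disjoint supports $S_1,S_2$ such that

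$$
\sum_{t\sim s}q_t=\sigma p_s\quad(s\in S_1),\qquad \sum_{s\sim t}p_s=\sigma q_t\quad(t\in S_2). \tag{4}
$$

Let $E'$ be the set of edges $(s,t)\in S_1\times S_2$. By (4), the weights $p_sq_t/\sigma$ sum to one over $E'$.

**Lemma 2.** For every $z$,

$$
R_\kappa(z)\ge\sum_{(s,t)\in E'}\frac{p_sq_t}{\sigma}\ r\Big(\frac{z_s}{p_s},\frac{z_t}{q_t}\Big),
$$

with equality if $G$ is bipartite. For every $G$, we have $R_\kappa(xp+yq)=r(x,y)$.

*Proof.* By (4), the right side equals $\sum_{t\in S_1\cup S_2}z_t^2+\frac{2\kappa}\sigma\sum_{E'}(-z_sz_t)_+$. The remaining terms of $R_\kappa$ are nonnegative. They are absent if $G$ is bipartite, and they vanish at $z=xp+yq$. ∎

*Proof of Theorem 1.* If $\kappa\le1$, Lemma 1 expresses $R_\kappa$ as a maximum of convex quadratics. If $\kappa>1$, then
$$r(1,-1)=2+2\kappa>4=r(2,0)=r(0,-2).$$
So $r$ is not convex, and by Lemma 2 neither is $F$ when $\mathcal L=0$. Finally, Lemma 1 and $\mathcal L\ge0$ give $F_1\le F\le\frac{1+\kappa}2F_1$, which proves the guarantee. ∎

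### A.2 Theorem 2 Proof

**Upper bound.** Write $f'(z;h)$ for the one-sided directional derivative. The function $(-xy)_+$ is smooth where $xy\ne0$. At $(0,y)$, its derivative in direction $(a,b)$ is $(-ay)_+$, and the case $(x,0)$ is symmetric. In all cases the derivative is additive over coordinates, so

$$R_\kappa'(z;h)=\sum_tR_\kappa'(z;h_te_t).$$

A Nash point therefore satisfies $F'(w;\Delta)\ge0$ for every $\Delta$. For $\kappa\le1$, convexity makes it a global minimum.

Let $\kappa>1$. When $z_t\neq0$, the $t$-th summand is linear in $h_t$, with a coefficient of the same sign as $z_t$. Together with homogeneity, this gives

$$
R'_\kappa(z;h-z)=R'_\kappa(z;h)-2R_\kappa(z), \tag{5}
$$

and likewise for $R_1$. Form $\tilde h$ from $h$ by zeroing the coordinates with $h_tz_t<0$. Since $R_\kappa=\kappa R_1-(\kappa-1)\|\cdot\|^2$ and $\langle z,\tilde h\rangle\ge0$,

$$
R_\kappa'(z;h)\le R'_\kappa(z;\tilde h)\le R_1'(z;\kappa\tilde h)\le R_1(\kappa\tilde h)+R_1(z)\le\kappa^2R_\kappa(h)+R_\kappa(z).
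$$

The third inequality uses (5) for $R_1$ and the convexity of $R_1$. Now apply (5) and sum over features. For a global minimizer $w^*$, convexity of $\mathcal L$ gives

$$
0\le F'(w;w^*-w)\le\mathcal L(w^*)-\mathcal L(w)+\lambda\kappa^2R_\kappa(w^*)-\lambda R_\kappa(w).
$$

Hence $F(w)\le\kappa^2F^*$.

**Tightness.** Fix $1<a<\kappa$ and $N>0$, and put $b=aN/(N+1)$. For $s\in S_1$ and $t\in S_2$, take

$$
\mathcal L_s=\lambda N(w_{s,1}+aw_{s,2}-ap_s)^2,\qquad \mathcal L_t=\lambda N(aw_{t,1}+w_{t,2}+aq_t)^2 .
$$

All other tasks have zero loss, and zero weights in the two points below. The point $w_s=(0,p_s)$, $w_t=(-q_t,0)$ has value $2\lambda$. The point $\bar w_s=(bp_s,0)$, $\bar w_t=(0,-bq_t)$ has value $2\lambda ab$, because $N(a-b)=b$.

For a perturbation $\Delta$, put
$$D=\sum_{s\in S_1}p_s(\Delta_{s,2})_++\sum_{t\in S_2}q_t(-\Delta_{t,1})_+ .$$
At $\bar w$, the only nonzero partial derivatives of $\mathcal L+\lambda\|\cdot\|^2$ are $-2\lambda abp_s$ in $w_{s,2}$ and $2\lambda abq_t$ in $w_{t,1}$. This part of $F$ therefore changes by at least $\lambda\|\Delta\|^2-2\lambda abD$.

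For small $\Delta$, the point $w=\bar w+\Delta$ has $w_{s,1}\ge abp_s/\kappa$ and $-w_{t,2}\ge abq_t/\kappa$. By (4), the sign penalty rises from zero to at least $c\sigma abD/\kappa=2\lambda abD$. Thus $\bar w$ is a strict local minimum. Its ratio is at least $ab$, which tends to $\kappa^2$ as $a\to\kappa$ and $N\to\infty$. ∎

### A.3 Two Lemmas for the Hardness Results

For $K_1,K_2\subseteq\mathbb R^d$, define

$$
\operatorname{val}(K_1,K_2)=\inf_{x\in K_1,\,y\in K_2}\frac1d\sum_jr(x_j,y_j).
$$

An *affine set* is given by rational linear equations. A *margin set* is given by rational homogeneous inequalities $\langle v,x\rangle\ge0$ and one rational inequality $\langle u,x\rangle\ge1$.

**Lemma 3.** Let $0<\beta_0<\beta_1$. Suppose it is NP-hard to distinguish $\operatorname{val}\le\beta_0$ (YES) from $\operatorname{val}\ge\beta_1$ (NO) for pairs of affine sets. Then regression on $G$ is NP-hard to approximate within any factor below $\beta_1/\beta_0$. The same holds for margin sets and classification.

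*Proof.* Emptiness can be tested by linear programming, so assume both sets are nonempty. Fix $\delta\in(0,1/2)$. Implied constants depend only on $G,\kappa,\beta_0,\beta_1$.

Choose rationals $\phi_s\in[p_s,(1+\delta)p_s]$ for $s\in S_1$ and $\phi_t\in[q_t,(1+\delta)q_t]$ for $t\in S_2$. Let $\mathcal K$ be the set of $w$ with $w_s\in\phi_sK_1$ and $w_t\in\phi_tK_2$. The other tasks are unconstrained and receive no samples. Lemma 2 and monotonicity give

$$
\operatorname{val}\le\frac1d\min_{\mathcal K}R_\kappa\le(1+\delta)^2\operatorname{val}.
$$

We use Hoffman's bound for rational systems [15, Ch. 10]: the distance to a nonempty polyhedron of encoding length $L$ is at most $2^{\mathrm{poly}(L)}$ times the largest constraint violation. So we can compute $\delta_0=2^{-\mathrm{poly}}$ such that any point with violations at most $\delta_0$ is within distance $\delta$ of $\mathcal K$. Call such a point *nearly feasible*.

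In the NO case, every nearly feasible point has $R_\kappa(w)\ge(\beta_1-O(\delta))d$. This is immediate if $\|w\|^2\ge\beta_1d$. Otherwise it follows from Lemma 1, which implies
$$|R_\kappa(w)-R_\kappa(w')|\le(1+\kappa)\|w-w'\|\,(\|w\|+\|w'\|).$$

*Regression.* Multiply each equation of $\mathcal K$ by an integer $H$ with $H^2\delta_0^2\ge\lambda\beta_1d$, and use it as a sample. Then $F^*\le(\beta_0+O(\delta))\lambda d$ in the YES case, and $F^*\ge(\beta_1-O(\delta))\lambda d$ in the NO case.

*Classification.* Let $n_0$ be the number of homogeneous constraints of $\mathcal K$. Let $Q$ be the least positive integer with $\Lambda:=\lambda Q^2d\ge(n_0+1)/\delta$, and write $w=Qw'$. Choose integers $\tau,N,H$ with

$$
e^{\tau\delta}\ge\max(2\beta_1,1/\delta),\qquad \Lambda e^\tau\le N\le2\Lambda e^\tau,\qquad H\delta_0\ge2\beta_1\Lambda .
$$

Here $\tau$ is a constant, so $N$ is polynomially bounded. Let $\ell(x)=\log(1+e^{-x})$. For each homogeneous constraint, add one sample with loss $\ell(H\langle v,w'_t\rangle)$. For each margin constraint, add $N$ samples with loss $\ell(\tau\langle u,w'_t\rangle)$.

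In the YES case, let $w'$ be $1+\delta$ times a minimizer of $R_\kappa$ over $\mathcal K$. Its loss is at most $n_0\log2+2T\Lambda e^{-\tau\delta}=O(\delta)\Lambda$. So $F^*\le(\beta_0+O(\delta))\Lambda$.

In the NO case, suppose $F(w)<\beta_1\Lambda$. Since $\ell(x)\ge-x$, every homogeneous constraint has $\langle v,w'_t\rangle\ge-\delta_0/2$. Since $\ell$ is decreasing and $\ell(x)\ge e^{-x}/2$ for $x\ge0$, every margin constraint has $\langle u,w'_t\rangle\ge1-\delta$. Thus $w'/(1-\delta)$ is nearly feasible, and $F(w)\ge(\beta_1-O(\delta))\Lambda$. Taking $\delta$ small completes the proof. ∎

The source of hardness is Smooth Label Cover. An instance is a regular graph $(V,\mathcal E)$ with a map $\pi_{ev}:[n]\to[k]$ for each edge $e$ and endpoint $v$. A labelling $V\to[n]$ satisfies an edge if its two labels have the same image.

We use the following theorem ([11], stated as Theorem 2.1 in [12]). For all $\zeta,\gamma>0$ there are constants $n,k$, and a constant $D$ depending only on $\zeta$, for which it is NP-hard to distinguish fully satisfiable instances from those where every labelling satisfies less than a $\zeta$ fraction of the edges. The instances have three further properties:

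- for every $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;
- every fibre of every $\pi_{ev}$ has at most $D$ elements;
- for every $\eta$, any $\eta|V|$ vertices span at least $\eta^2|\mathcal E|/2$ edges.

The next lemma is the decoding argument of [12, Section 3.3], in the form we need.

**Lemma 4.** For all $B\ge1$ and $\eta\in(0,1)$ there is an $n$ for which the following is NP-hard. Given an affine set $\mathcal A$ of families $(a_v)_{v\in V}$ with $a_v\in\mathbb R^n$ and $\sum_ia_v(i)=1$, distinguish:

- YES: for some $a\in\mathcal A$, every $a_v$ is a standard basis vector.
- NO: for every $a\in\mathcal A$, at most $\eta|V|$ vertices have both $\|a_v\|_2^2\le B$ and $\|a_v\|_\infty\ge\eta$.

*Proof.* Set $\zeta=\frac{\eta^2}4\big(\frac{\eta^2}{4B}\big)^2$, then $n'=16D^2B/\eta^2$, then $\gamma=\eta^2/(4n'^2)$. Define $\mathcal A$ by the equations $\sum_ia_v(i)=1$ and

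$$
\sum_{i\in\pi_{eu}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)\qquad(e=uv\in\mathcal E,\ j\in[k]).
$$

A satisfying labelling gives the YES case.

Suppose the NO condition fails for some $a$, on a vertex set $U$ with $|U|>\eta|V|$. For $v\in U$, let
$$L_v=\{i:|a_v(i)|\ge\eta/2\},\qquad L'_v=\{i:|a_v(i)|\ge\eta/(4D)\}.$$
Their sizes are at most $4B/\eta^2$ and $n'$. At most $\gamma n'^2|\mathcal E|$ edges have an endpoint $v\in U$ at which $\pi_{ev}$ is not injective on $L'_v$. So at least $\eta^2|\mathcal E|/4$ edges $uv$ inside $U$ have injectivity at both ends.

On such an edge, take $i$ with $|a_v(i)|\ge\eta$. The sum over its fibre has absolute value at least $3\eta/4$. The matching fibre at $u$ has at most one element of $L'_u$, and its other elements contribute at most $\eta/4$. It therefore contains an element of $L_u$. Independent uniform labels from the sets $L_v$ now satisfy at least a $\zeta$ fraction of all edges in expectation. Hence instances of value below $\zeta$ give the NO case. ∎

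### A.4 Theorem 3 Proof

The algorithmic claim follows from Theorem 1 and Section 4.4.

For hardness, apply Lemma 4 with $B=1$. Index the features by $(v,\omega)\in V\times\{\pm1\}^n$, and define

$$
K_\pm=\Big\{\big(\theta\,(\pm1+\langle a_v,\omega\rangle)\big)_{v,\omega}\ :\ a\in\mathcal A,\ a\ge0,\ \theta\ge1\Big\}.
$$

Each point is the image of $(\theta,\theta a)$ under an injective rational linear map. The conditions on $(\theta,\theta a)$ are homogeneous, apart from $\theta\ge1$. So $K_1=K_+$ and $K_2=K_-$ are margin sets, computable in polynomial time.

In the YES case, use the same basis vectors in both sets, with $\theta=1$. Every feature has $(x,y)=(2,0)$ or $(0,-2)$, so $\operatorname{val}\le4$.

In the NO case, let $x$ and $y$ come from $a$ and $b$. By monotonicity we may take $\theta=1$ for both. Each $a_v$ and $b_v$ is a probability vector, so $x\ge0\ge y$, and

$$
\mathbb E_\omega\, r(x_{v,\omega},y_{v,\omega})=2+\|a_v\|_2^2+\|b_v\|_2^2+2\kappa(1-\langle a_v,b_v\rangle)\ge2+2\kappa(1-\|a_v\|_\infty).
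$$

The average of $\|a_v\|_\infty$ over $v$ is at most $2\eta$. Thus $\operatorname{val}\ge2+2\kappa(1-2\eta)$. Lemma 3 with small $\eta$ gives the factor $\frac{1+\kappa}2-\epsilon$.

The YES solution produced by Lemma 3 has no sign disagreement, so it is feasible for the strict model. The strict optimum is always at least $F^*$. Running the reduction with an arbitrarily large constant $c$ proves the last claim. ∎

### A.5 Theorem 4 Proof

Write $\alpha=\alpha(\kappa)$.

**The algorithm.** Taking $\mu=w^*$ and $M=w^*w^{*\top}$ shows that the optimum of (3) is at most $F^*$. Testing (2) at $(e_1,0)$ and $(0,e_ie_i^\top)$ gives $\alpha\ge1$ and $\mathbb E\Theta_{ii}\le\alpha+\epsilon$. Therefore

$$
\mathbb E\mathcal L_t(w_t)=\mathcal L_t(\mu_t)+\mathbb E[\Theta_{\iota(t)\iota(t)}]\operatorname{tr}(X_t^\top X_tC_{tt})
$$

is at most $\alpha+\epsilon$ times the $t$-th bracket in (3).

Fix an edge $(s,t)$ and a feature $j$. Given $\Theta$, the pair $(w_{s,j}/p_s,w_{t,j}/q_t)$ has law $\mathcal N(\mu',\Theta\circ\Sigma')$, where $\mu'$ and $\Sigma'$ are the correspondingly rescaled entries of $\mu$ and $C$. By (2) and homogeneity, the expectation of $r$ at this pair is at most $(\alpha+\epsilon)\bar r(\mu'\mu'^\top+\Sigma')$.

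Sum these inequalities with weights $\lambda p_sq_t/\sigma$. By Lemma 2, the left side is $\lambda\mathbb ER_\kappa(w)$. By (4), the right side is $\alpha+\epsilon$ times the last two terms of (3). This proves the guarantee.

**Hardness.** We first turn the maximizing side of (2) into finite distributions.

**Lemma 5.** For every $\delta\in(0,1)$ there are $B\geq1$ and finitely many random vectors $Z_l\in\mathbb R^2$, each uniform on a list of $N$ rational points, with the following properties. Let $\mu_l,\Sigma_l$ be the mean and covariance of $Z_l$, and let $\mathbb E_l$ be the uniform average over $l$. Then, for all $\Theta\succeq0$:

1. $\mathbb E_l\,\mathbb E\, r(Z_l)\le1+\delta$;
2. $\mathbb E_l\,\Gamma(\mu_l,\Theta\circ\Sigma_l)\ge\alpha-\delta$ if $\operatorname{tr}\Theta\le B$;
3. $\mathbb E_l\operatorname{tr}(\Theta\circ\Sigma_l)\ge\alpha$ if $\operatorname{tr}\Theta>B$.

*Proof.* Put $\delta'=\delta/(2\alpha)$ and $B=4\alpha/\delta'$. Restricting (2) to $\operatorname{tr}\Theta\le B$ gives a continuous zero-sum game on compact sets, with value at least $\alpha$. By the minimax theorem, some distribution on $\mathcal D$ has expected payoff at least $\alpha$ against every such $\Theta$.

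Mix in the point $(0,I/2)$ with weight $\delta'$. The payoff remains at least $\alpha-\delta/2$. Each diagonal entry of $\Sigma$ now has mean at least $\delta'/2$, while property 3 needs only $\delta'/4$. By uniform continuity, we can pass to a uniform distribution on a finite list in $\mathcal D$ and keep properties 2 and 3 with room to spare.

It remains to realize each $(\mu,\Sigma)$ in this list, to arbitrary accuracy, by a random vector with $\mathbb Er(Z)=1$. We use a rank-one decomposition as in [16]. Let

$$M=\mu\mu^\top+\Sigma,\qquad \hat M=\begin{pmatrix}1&\mu^\top\\ \mu&M\end{pmatrix}\succeq0,$$

and let $W$ be the symmetric matrix of the quadratic form $(z,x,y)\mapsto xy$. Every symmetric matrix has constant diagonal in some orthonormal basis. Choose such a basis $o_1,o_2,o_3$ for $\hat M^{1/2}W\hat M^{1/2}$, and put $(z_i,x_i,y_i)^\top=\hat M^{1/2}o_i$. The outer products of these three vectors sum to $\hat M$, and $x_iy_i=M_{12}/3$ for each $i$.

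Replace the unit vector $(z_i)$ by a nearby unit vector $(z'_i)$ with no zero entry. Let $Z=(x_i,y_i)/z'_i$ with probability $z_i'^2$. Then $\mathbb EZZ^\top=M$, and $\mathbb EZ$ is arbitrarily close to $\mu$. The product of the coordinates of $Z$ has constant sign, so $\mathbb Er(Z)=\bar r(M)=1$. Finally, approximate the points and probabilities by rationals, and take a common denominator $N$ for the probabilities. ∎

Let $(\xi_{l,i},\xi'_{l,i})$, $i\in[n]$, be independent copies of $Z_l$. For $a,b\in\mathbb R^n$ whose coordinates each sum to one, put

$$
Z_l(a,b)=\Big(\sum_ia(i)\xi_{l,i},\ \sum_ib(i)\xi'_{l,i}\Big).
$$

This vector has mean $\mu_l$ and covariance $\Theta\circ\Sigma_l$, where $\Theta$ is the Gram matrix of $a,b$.

There is an $\eta\in(0,\delta)$, independent of $n$, such that $\operatorname{tr}\Theta\le B$ and $\|a\|_\infty,\|b\|_\infty<\eta$ imply

$$
\big|\mathbb E\,r(Z_l(a,b))-\Gamma(\mu_l,\Theta\circ\Sigma_l)\big|\le\delta\quad\text{for all } l. \tag{6}
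$$

Otherwise there is a sequence of counterexamples with $\eta\to0$, $l$ fixed and $\Theta$ convergent. The Lindeberg–Feller theorem gives convergence in law to the corresponding Gaussian. Fourth moments are uniformly bounded, and $r$ is continuous with quadratic growth. So both terms in (6) have the same limit, a contradiction.

Apply Lemma 4 with these $B$ and $\eta$. Index the features by $(v,l,\omega)$, where $\omega\in[N]^n$ specifies the outcomes of the $n$ copies. Define the affine sets

$$
K_1=\Big\{\Big(\sum_ia_v(i)\xi_{l,i}(\omega)\Big)_{v,l,\omega}:a\in\mathcal A\Big\},\qquad K_2=\Big\{\Big(\sum_ib_v(i)\xi'_{l,i}(\omega)\Big)_{v,l,\omega}:b\in\mathcal A\Big\}.
$$

They are computable in polynomial time, and

$$\operatorname{val}=\inf_{a,b\in\mathcal A}\ \mathbb E_v\,\mathbb E_l\,\mathbb E\,r(Z_l(a_v,b_v)).$$

In the YES case, take $a=b$ to consist of basis vectors. Property 1 gives $\operatorname{val}\le1+\delta$.

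In the NO case, fix $a,b$ and let $\Theta_v$ be the Gram matrix of $a_v,b_v$. A vertex with $\operatorname{tr}\Theta_v>B$ contributes at least $\alpha$, by property 3 and $r\ge x^2+y^2$. All but at most $2\eta|V|$ of the other vertices satisfy (6), and contribute at least $\alpha-2\delta$ by property 2. For small $\delta$, this gives $\operatorname{val}\ge(1-2\delta)(\alpha-2\delta)$. Lemma 3 completes the proof. ∎

### A.6 Theorem 5 Proof

Let $g$ be a standard Gaussian, let $J$ be the $2\times2$ all-ones matrix, and put $\psi(\theta)=\mathbb E(1-\theta^2g^2)_+$. For a test pair $(\mu,\Sigma)$ with $M=\mu\mu^\top+\Sigma\neq0$, call $\Gamma(\mu,\Theta\circ\Sigma)/\bar r(M)$ its *payoff*. By homogeneity, this is the quantity in (2) at the rescaled pair in $\mathcal D$.

**Lower bounds.** Given $\Theta$, put $\theta=(\sqrt{\Theta_{11}}+\sqrt{\Theta_{22}})/2$.

First test $\mu=(1,-1)$ and $\Sigma=J$, for which $\bar r(M)=4$. The Gaussian pair is $(x,y)=(1+U+V,\,-1+U-V)$, where $(U,V)$ is centred Gaussian and $U$ has standard deviation at most $\theta$. Thus $-xy=(1+V)^2-U^2$.

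The map $v\mapsto(v^2-U^2)_+$ is convex, and $(U,V)$ has the same law as $(-U,-V)$. So $\mathbb E(-xy)_+\ge\mathbb E(1-U^2)_+\ge\psi(\theta)$. Since $\operatorname{tr}\Theta\ge2\theta^2$, the payoff is at least

$$
\tfrac12\big(1+\theta^2+\kappa\psi(\theta)\big). \tag{7}
$$

We have $\theta^2+\psi(\theta)\ge1$ and $\psi>0$, so (7) exceeds one for every $\theta$. It is continuous and tends to infinity, so $\alpha>1$.

Next test $(e_1,e_2e_2^\top)$ and $(e_2,e_1e_1^\top)$, for which $\bar r(M)=2$. Their average payoff is at least $\frac12(1+\kappa\theta\,\mathbb E|g|)$.

If $z$ is uniform on $[0,a]$, then $\mathbb E\min(1,z^2)$ equals $a^2/3$ for $a\le1$ and $1-\frac2{3a}$ for $a\ge1$. In both cases it is at most $\frac{3a}8=\frac34\mathbb Ez$. The density of $|g|$ is decreasing, so $\theta|g|$ is a mixture of such uniform variables. Hence $\psi(\theta)\ge1-\frac34\theta\,\mathbb E|g|$.

Give weight $4/7$ to the first test and total weight $3/7$ to the other two. The terms linear in $\theta$ cancel, and we obtain $\alpha\ge\frac12+\frac27\kappa$.

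**The strict upper bound.** In the coordinates $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$, we have $r=u^2+v^2+\kappa(v^2-u^2)_+$. On $\mathcal D$,

$$
\frac{2}{1+\kappa}\,r(\mu)\le\mu_v^2+\max(\mu_u^2,\mu_v^2)\le M_{vv}+\max(M_{uu},M_{vv})\le\bar r(M)=1 .
$$

Equality throughout forces $\mu_u=0$, $\Sigma_{vv}=0$ and $M_{uu}=M_{vv}$. So the payoff of $\Theta=0$ is at most $\frac{1+\kappa}2$, with equality only at the two points $\mu=\pm\frac12(1,-1)$, $\Sigma=J/4$. At these points the payoff of $\Theta=\tau J$ is

$$
\tfrac12\big(1+\tau+\kappa\psi(\sqrt\tau)\big)=\tfrac{1+\kappa}2-\tfrac{\kappa-1}2\,\tau+o(\tau).
$$

Fix a small $\tau>0$. The payoff of $\tau J$ is then below $\frac{1+\kappa}2$ on an open neighbourhood of the two points, and it is bounded on $\mathcal D$. Outside this neighbourhood, the payoff of $\Theta=0$ is bounded away from $\frac{1+\kappa}2$. Choosing $\tau J$ with small positive probability, and $0$ otherwise, gives a payoff below $\frac{1+\kappa}2$ everywhere. By compactness, $\alpha<\frac{1+\kappa}2$.

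**The explicit upper bound.** Take $\Theta=J/3$, so that $(x,y)\sim\mathcal N(\mu,\Sigma/3)$. We claim that

$$
6\,\mathbb E(-xy)_+\le\sqrt{5M_{11}M_{22}}+6(-M_{12})_+ . \tag{8}
$$

This is trivial if $M_{11}M_{22}=0$. Otherwise rescale the coordinates so that $M_{11}=M_{22}=1$. Put $a=-\mu_1\mu_2$ and $b=-M_{12}\in[-1,1]$. The condition $\det\Sigma\ge0$ reads $\|\mu\|^2\le1+2ab-b^2$. Also

$$3\mathbb Ex^2=1+2\mu_1^2,\qquad 3\mathbb Ey^2=1+2\mu_2^2,\qquad 3\mathbb Exy=-(2a+b).$$

The Gaussian identity $\mathbb Ex^2y^2=\mathbb Ex^2\,\mathbb Ey^2+2(\mathbb Exy)^2-2\mu_1^2\mu_2^2$ now gives

$$
9\,\mathbb Ex^2y^2\le3+6b^2-6(a-b)^2 .
$$

Use $2(-xy)_+=|xy|-xy$ and apply Cauchy–Schwarz twice:

$$
\begin{aligned}
6\,\mathbb E(-xy)_+&\le3b+2(a-b)+\sqrt{3+6b^2-6(a-b)^2}\\
&\le3b+\sqrt{5+10b^2}\ \le\ \sqrt5+3b+\sqrt5\,b^2\ \le\ \sqrt5+6b_+ .
\end{aligned}
$$

This proves (8). Finally, $\mathbb E(x^2+y^2)\le\operatorname{tr}M$ and $2\sqrt{M_{11}M_{22}}\le\operatorname{tr}M$, so

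$$
\Gamma(\mu,\Sigma/3)\le\Big(1+\frac{\sqrt5}6\kappa\Big)\operatorname{tr}M+2\kappa(-M_{12})_+\le\Big(1+\frac{\sqrt5}6\kappa\Big)\bar r(M).
$$

Hence $\alpha\le1+\frac{\sqrt5}6\kappa$. ∎
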